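# Dynamic programming principle and HJB obstacle problem for recursive control with non-convex superlinear generators: the critical growth curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recursive control problem of Wu and Yu, whose cost is the solution of a reflected backward stochastic differential equation. The state coefficients, the terminal cost, the obstacle and the generator at $z=0$ are Lipschitz. The volatility may be degenerate and controlled, and has growth $|x|^\alpha$, $0\le\alpha\le1$. The generator is Lipschitz in $y$, its Lipschitz constant in $z$ grows like $|z|^{p-1}$, $1\le p\le2$, and no convexity is assumed. For $p=2$ we also require a local modulus of continuity in $x$ relative to $1+|z|^2$. If
$$\alpha\le\frac{2-p}{p^2-2p+2},$$
we prove that the cost is well defined and that the dynamic programming principle holds at stopping times. The value function is then the only viscosity solution of the obstacle problem with growth of order less than $p(1-\alpha)/(p-1)$, or with polynomial growth when $p=1$. The theorem of Wu and Yu is the endpoint $p=\alpha=1$. For every pair $(p,\alpha)$ above the curve, we give smooth examples in this class for which the reflected equation and the obstacle problem have two solutions of linear growth.

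**Keywords:** Reflected backward stochastic differential equation, Non-convex generator, Recursive optimal control, Dynamic programming principle, Viscosity solution.

**AMS subject classification:** 93E20, 60H10, 49L25

## 1. Introduction

The theory of nonlinear backward stochastic differential equations (BSDEs) began with Pardoux and Peng [18], and with the recursive utilities of Duffie and Epstein [9]. Peng [19, 20] took the solution of a BSDE as the cost of a control problem. He obtained the dynamic programming principle, formulated through backward semigroups, and the Hamilton–Jacobi–Bellman (HJB) equation.

El Karoui, Kapoudjian, Pardoux, Peng and Quenez [11] introduced reflected BSDEs, and Wu and Yu [23] solved the corresponding control problem. For globally Lipschitz coefficients they proved the dynamic programming principle. They also identified the value function as the unique viscosity solution of polynomial growth of an obstacle problem. Buckdahn and Li [6] treated games with reflection. Dumitrescu, Quenez and Sulem [10] obtained a weak principle with jumps and a Borel terminal cost. Without reflection, generators that are monotone in $y$ and uniformly continuous in $z$ are studied in [21, 25, 24]. In all these works the generator grows at most linearly in $z$.

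For superlinear generators, the results known to us are of three kinds.

- With bounded data, quadratic growth is allowed; see [14], [15] for reflection, and [17] for control.
- With unbounded data, uniqueness holds if the generator is convex or concave in $z$, or a suitable perturbation of such a function [3, 8, 2, 12, 13].
- Richou [22] and Briand and Richou [4] dispense with convexity when the data are regular functionals of an uncontrolled diffusion with bounded volatility. These are the closest results to ours. They do not treat reflection, and their pointwise bounds on $Z$ are not available for a general adapted control.

Here we study the problem of [23] for a non-convex generator of growth $|z|^p$ and a volatility of growth $|x|^\alpha$. We keep the Lipschitz conditions on the state coefficients, the terminal cost, the obstacle and the generator at $z=0$, although continuous perturbations of limited growth are allowed. Under the hypotheses (H3.1)–(H3.4) below, the conclusions of [23] hold throughout the region
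$$1\le p\le2,\qquad 0\le\alpha\le\alpha^*(p):=\frac{2-p}{p^2-2p+2}.\tag{1.1}$$
The curve joins the Lipschitz case $(p,\alpha)=(1,1)$ to the quadratic case with bounded volatility, $(2,0)$. For a volatility of square-root growth, the critical exponent is $p=\sqrt2$.

Above the curve, the cost can fail to be well defined, even for a smooth generator $g(z,v)$ and a linear terminal cost. If $g$ may depend on $(t,x)$, uniqueness fails for the obstacle problem too. We assume throughout that $g$ is Lipschitz in $y$ and locally Lipschitz in $z$, so our results do not contain those of [21, 25, 24].

The proof has two steps. First, a first-order obstacle problem provides a function $\varphi$ such that every cost process stays in a tube around $\varphi$. For Lipschitz data this tube has width $|x|^{\alpha p}$. Second, we construct a change of unknown that makes the generator strictly decreasing inside the tube and shrinks the tube to zero width at infinity. Condition (1.1) is what this construction needs.

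For bounded solutions, the idea of changing the unknown and then estimating a high power of a difference is due to Barles and Murat [1] and Kobylanski [14]. The dynamic programming argument follows the scheme of [20, 23], with the shift argument of [5].

Section 2 contains local estimates for reflected BSDEs. Section 3 formulates the control problem and proves the dynamic programming principle. Section 4 treats the obstacle problem, and Section 5 shows that (1.1) is sharp. The function $\varphi$ is constructed in the Appendix.

## 2. Preliminary results on reflected BSDEs

Let $W$ be the coordinate process on the $d$-dimensional Wiener space over $[0,T]$, with augmented filtration $(\mathcal F_s)$. Let $\tau\le\tau'\le T$ be stopping times, $f$ a progressively measurable generator, and $S$ a continuous adapted obstacle. A *solution on* $[\tau,\tau']$ is a progressively measurable triple $(Y,Z,K)$ such that
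$$dY_s=-f(s,Y_s,Z_s)\,ds-dK_s+Z_s\,dW_s,\qquad Y\ge S,\qquad\int_\tau^{\tau'}(Y_s-S_s)\,dK_s=0.\tag{2.1}$$
Here $Y$ is continuous, $\int_\tau^{\tau'}|Z_s|^2ds<\infty$ a.s., and $K$ is continuous and nondecreasing with $K_\tau=0$. Since $Y$ determines $Z$ and $K$, we also call $Y$ the solution.

**Theorem 2.1** (Kobylanski, Lepeltier, Quenez and Torres [15]). *Let $f$ be continuous in $(y,z)$ with $|f|\le C(1+|y|+|z|^2)$. Let $S$ be bounded, and let $\xi\ge S_\tau$ be bounded and $\mathcal F_\tau$-measurable, where $\tau\ge t$. Then (2.1) has a solution on $[t,\tau]$ with $Y$ bounded and $Y_\tau=\xi$.*

In [15] the horizon is deterministic. The form above follows by setting $f=0$ and freezing $S$ after $\tau$.

The next two statements may also be applied on any event of $\mathcal F_\tau$.

**Proposition 2.2.** *Let $D$ be bounded above on $[\tau,\tau']$ and satisfy $dD=-a\,ds+dA+N\,dW$, where $A$ is continuous, of finite variation, and $1_{\{D>0\}}dA\ge0$. Suppose that*
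$$Da\le C_1D^2+C_2|N|^2\quad\text{on }\{D>0\},$$
*with $C_1,C_2\ge0$, and put $q=2C_2+3$. Then*
$$(D_\tau^+)^q\le e^{qC_1T}\,\mathbb E\big[(D_{\tau'}^+)^q\mid\mathcal F_\tau\big].$$

**Proof.** The $ds$-term in Itô's formula for $(D^+)^q$ is
$$q(D^+)^{q-2}\Big(-Da+\tfrac{q-1}2|N|^2\Big)\ge-qC_1(D^+)^q.$$
The $dA$-term is nonnegative. Hence $e^{qC_1s}(D_s^+)^q$ is a bounded local submartingale, and so a submartingale. ∎

**Proposition 2.3.** *Suppose that*
$$|f(s,y,z)-f(s,y',z')|\le C|y-y'|+C(1+|z|+|z'|)|z-z'|.$$
*Let $Y$ solve (2.1) and let $dB=-a\,ds+\zeta\,dW$, with $Y,B,\zeta$ bounded on $[\tau,\tau']$.*

(i) *If $B\ge S$, $a\ge f(s,B,\zeta)$ and $Y_{\tau'}\le B_{\tau'}$, then $Y\le B$.*

(ii) *If $a\le f(s,B,\zeta)$ on $\{Y<B\}$ and $Y_{\tau'}\ge B_{\tau'}$, then $Y\ge B$.*

**Proof.** For (i), take $D=Y-B$ and $N=Z-\zeta$. On $\{D>0\}$ we have $dK=0$ and
$$f(s,Y,Z)-a\le C(D+|N|+|N|^2).$$
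Since $D$ is bounded, Proposition 2.2 applies from any intermediate time and gives $D\le0$. For (ii), argue in the same way with $D=B-Y$ and $A=K$. ∎

## 3. Formulation of the problem and the dynamic programming principle

Let $U$ be a compact metric space and $\mathcal U$ the set of progressively measurable $U$-valued processes. For $(t,x)\in[0,T]\times\mathbb R^n$ and $v\in\mathcal U$, the state $X=X^{t,x;v}$ solves
$$dX_s=b(s,X_s,v_s)\,ds+\sigma(s,X_s,v_s)\,dW_s,\qquad X_t=x.\tag{3.1}$$
The cost equation is (2.1) with
$$f(s,y,z)=g(s,X_s,y,z,v_s),\qquad S_s=h(s,X_s).\tag{3.2}$$
Unless another one is specified, its terminal condition is $Y_T=\Phi(X_T)$.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Fix $p\in[1,2]$, $\alpha\in[0,1]$, $\beta\ge0$ and $L>0$. In Sections 3 and 4 we assume the following.

**(H3.1)** The functions $b,\sigma$ are continuous and $L$-Lipschitz in $x$, and $|\sigma|\le L\langle x\rangle^\alpha$.

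**(H3.2)** The functions $g,\Phi,h$ are continuous, $h(T,\cdot)\le\Phi$, and
$$|g(t,x,y,z,v)-g(t,x,y',z',v)|\le L|y-y'|+L(1+|z|+|z'|)^{p-1}|z-z'|.$$
For each $R$ there is a modulus $\mu_R$ such that, for $|x|,|x'|,|y|\le R$,
$$|g(t,x,y,z,v)-g(t,x',y,z,v)|\le\mu_R(|x-x'|)(1+|z|^2).\tag{3.3}$$

**(H3.3)** There are continuous functions $b_0(t,x)$, $g_0(t,x,y)$, $\Phi_0(x)$, $h_0(t,x)$, all $L$-Lipschitz in $(x,y)$, such that
$$|b-b_0|+|\Phi-\Phi_0|+|h-h_0|\le L\langle x\rangle^\beta,\qquad |g(t,x,y,0,v)-g_0(t,x,y)|\le L(\langle x\rangle+|y|)^\beta.$$

**(H3.4)** $\alpha p\le\beta$ and $\beta(p-1)\le(1-\alpha)(2-p)$.

**Remark 3.1.** For $p<2$, condition (3.3) is automatic: use uniform continuity for bounded $z$, and $|g|\le C_R(1+|z|^p)$ for large $z$.

We say that the data are *Lipschitz* if $b$, $g|_{z=0}$, $\Phi$ and $h$ are Lipschitz in $(x,y,v)$, uniformly in $t$. Then (H3.3) holds for every $\beta\ge0$, as one sees by freezing $v$. A number $\beta$ satisfying (H3.4) exists exactly when (1.1) holds, and $\beta=\alpha p$ will do. In particular, the setting of [23] is covered by $p=\alpha=\beta=1$.

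Put
$$\nu=\frac{p(1-\alpha)}{p-1}\quad\text{if }p>1,\qquad\nu=\infty\quad\text{if }p=1.$$
If $p>1$, then (1.1) gives $\alpha p\le\frac{1-(p-1)^2}{1+(p-1)^2}<1$. Hence $\nu>\max(1,\beta)$ in all cases. A function $w$ has *moderate growth* if $|w(t,x)|\le C\langle x\rangle^k$ for some constants $C$ and $k<\nu$. A solution $Y$ has moderate growth if $|Y_s|\le C\langle X_s\rangle^k$ for such constants.

We use the weights
$$\rho=\langle x\rangle^\alpha,\qquad r=\langle x\rangle^{1-\alpha},\qquad m=\langle x\rangle^\beta.$$
By (H3.4),
$$\rho\le\rho^p\le m,\qquad\rho^{p-1}\le m^{p-1}\le r^{2-p}\le r.\tag{3.4}$$
Let $\nabla$ be the gradient in $x$, written as a row, and set
$$\mathcal L^vw=\tfrac12\operatorname{Tr}(\sigma\sigma^T\nabla^2w)+\nabla w\,b,\qquad H^v[w]=\partial_tw+\mathcal L^vw+g(t,x,w,\nabla w\,\sigma,v).$$
Every power $P=\langle x\rangle^k$ satisfies
$$|\nabla P\,\sigma|\le C_kP/r,\qquad|\mathcal L^vP|\le C_kP.\tag{3.5}$$

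We begin with an approximate solution of the obstacle problem. Its construction is in the Appendix.

**Lemma 3.2.** *There are $\varphi\in C^{1,2}([0,T]\times\mathbb R^n)$ and $C_0\ge1$ such that, for all $v\in U$,*
$$|\nabla\varphi|\le C_0,\qquad|\varphi(T,\cdot)-\Phi|\le C_0m,\qquad h\le\varphi+C_0m,\qquad H^v[\varphi]\le C_0m,$$
*and $H^v[\varphi]\ge-C_0m$ wherever $\varphi>h+C_0m$.*

Suppressing $(t,x,v)$, define
$$\hat g(\eta,\zeta)=g(t,x,\varphi+\eta,\nabla\varphi\,\sigma+\zeta,v)+\partial_t\varphi+\mathcal L^v\varphi.$$
Then $\hat g(0,0)=H^v[\varphi]$ and
$$|\hat g(\eta,\zeta)-\hat g(\eta',\zeta')|\le L|\eta-\eta'|+C(\rho+|\zeta|+|\zeta'|)^{p-1}|\zeta-\zeta'|.\tag{3.6}$$

**Lemma 3.3.** *There is a function $\omega=C_0e^{\lambda(T-t)}(m+M_0)$, with $\lambda,M_0\ge0$, having the following property. For each $k\in(0,\nu)$ there is $\lambda_k$ such that, for all small $\varepsilon>0$, the function*
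$$\omega_\varepsilon=\omega+\varepsilon e^{\lambda_k(T-t)}\langle x\rangle^k$$
*satisfies, for every $v$,*
$$H^v[\varphi+\omega_\varepsilon]\le0\ \text{ everywhere},\qquad H^v[\varphi-\omega_\varepsilon]\ge0\ \text{ on }\{\varphi-\omega_\varepsilon>h\}.$$

**Proof.** For a sufficiently large fixed $C$, put
$$Q[w]=|\mathcal L^vw|+C\big(w+\rho^{p-1}|\nabla w\,\sigma|+|\nabla w\,\sigma|^p\big).$$
Let $\chi=\omega_\varepsilon-\omega$. By Lemma 3.2 and (3.6), it suffices to have
$$\partial_t\chi+Q[\chi]\le0,\qquad\partial_t\omega+Q[\omega]+C_0m\le0.$$
For $w=\chi$ or $w=\omega$, (3.4) and (3.5) bound all terms of $Q[w]$ except the last by $Cw$. The constant does not depend on $\lambda,\lambda_k,M_0,\varepsilon$.

If $\varepsilon e^{\lambda_kT}\le1$, then
$$|\nabla\chi\,\sigma|^p\le C_k\,\chi\,\langle x\rangle^{k(p-1)}r^{-p}\le C_k\,\chi.$$
So the first inequality holds for large $\lambda_k$.

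With $c_t=C_0e^{\lambda(T-t)}$, (3.4) and (3.5) give
$$|\nabla\omega\,\sigma|^p\le Cc_t\,m\,(c_0r^{-2})^{p-1}.$$
Either $p=1$, or $r\to\infty$ as $|x|\to\infty$. In both cases, for every $\lambda$ we can choose $M_0$ with $m(c_0r^{-2})^{p-1}\le m+M_0$. Then $Q[\omega]+C_0m\le C\omega$, with $C$ independent of $\lambda$. Take $\lambda\ge C$. ∎

Define the tubes
$$\mathcal T_c=\{(t,x,y):|y-\varphi(t,x)|\le\omega(t,x)+c\},\qquad\mathcal T=\mathcal T_0,$$
and fix $M$ with $\omega+2\le Mm$.

We now change the unknown. Let $\Gamma(t,x,y)$ be of class $C^1$ in $t$ and $C^2$ in $(x,y)$. Suppose that $\Gamma(t,x,\cdot)$ is an increasing diffeomorphism of $\mathbb R$, with inverse $\Theta(t,x,\cdot)$. Put
$$\mathcal D\Theta=\partial_t\Theta+\mathcal L^v\Theta+z\cdot(\nabla\Theta_y\,\sigma)+\tfrac12|z|^2\Theta_{yy},$$
$$\tilde g(t,x,y,z,v)=\frac{g(t,x,\Theta,\nabla\Theta\,\sigma+\Theta_yz,v)+\mathcal D\Theta}{\Theta_y},\qquad\tilde h=\Gamma(t,x,h).\tag{3.7}$$
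If $Y$ solves the cost equation, Itô's formula shows that $\tilde Y_s=\Gamma(s,X_s,Y_s)$ solves it with $(\tilde g,\tilde h)$ in place of $(g,h)$, and $d\tilde K=\Gamma_y\,dK$.

**Lemma 3.4.** *The function $\Gamma$ can be chosen with the following properties.*

(i) *$0<\Gamma_y\le1$ everywhere, and $|\Gamma|\le M/\langle x\rangle$ on $\mathcal T$.*

(ii) *For each $R$ there are $c,C,\delta_0>0$ and a modulus $\mu$ such that the following holds. Let $(t,x,y),(t,x',y')\in\mathcal T_1$, with $|x|,|x'|\le R$ and $|x-x'|\le\delta_0$. If $\tilde y=\Gamma(t,x,y)\ge\tilde y'=\Gamma(t,x',y')$, then for all $z,z',v$,*
$$\begin{aligned}\tilde g(t,x,\tilde y,z,v)-\tilde g(t,x',\tilde y',z',v)\le{}&\big(\mu(|x-x'|)-c(\tilde y-\tilde y')\big)(1+|z|^2)\\&+C(1+|z|+|z-z'|)|z-z'|.\end{aligned}\tag{3.8}$$

**Proof.** The constants $\gamma,\Lambda>0$ will be chosen below. Let $F:\mathbb R\to[0,\infty)$ be smooth and bounded, with $F(\theta)=2e^{\gamma M}-e^{\gamma\theta}$ for $|\theta|\le M$. Set
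$$E=e^{\Lambda(T-t)}\langle x\rangle^{\beta+1},\qquad\Psi(t,x,\eta)=E\,\big(r^2+F(\eta/m)\big).$$
Let $\vartheta(t,x,y)$ be the smooth solution of
$$\vartheta_y=\Psi(t,x,\vartheta),\qquad\vartheta(t,x,0)=0,$$
and put $\Theta=\varphi+\vartheta$. Its inverse is $\Gamma=\int_0^{y-\varphi}d\eta/\Psi$. Since $\Psi\ge m\langle x\rangle$, (i) follows.

Fix $(t,x,z,v)$, and regard $\eta=\vartheta$ and $\zeta=\nabla\vartheta\,\sigma+\vartheta_yz$ as functions of $y$. Then
$$\tilde g=\frac{\hat g(\eta,\zeta)+\mathcal D\vartheta}{\Psi},\qquad\frac{d\eta}{dy}=\Psi,\qquad\frac{d\zeta}{dy}=\nabla\Psi\,\sigma+\Psi_\eta\zeta.$$
Derivatives of $\Psi$ in $(t,x)$ are taken at fixed $\eta$. The chain rule gives
$$\partial_y\mathcal D\vartheta=\mathcal D\vartheta_y=\partial_t\Psi+\mathcal L^v\Psi+\zeta\cdot(\nabla\Psi_\eta\,\sigma)+\tfrac12\Psi_{\eta\eta}|\zeta|^2+\Psi_\eta\mathcal D\vartheta.$$
The function $y\mapsto\tilde g$ is locally Lipschitz. When it is differentiated, the terms in $\mathcal D\vartheta$ cancel. Thus (3.6) gives, for almost every $y$,
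$$\begin{aligned}\Psi\,\partial_y\tilde g\le{}&\partial_t\Psi+\mathcal L^v\Psi+L\Psi+\zeta\cdot(\nabla\Psi_\eta\,\sigma)+C(\rho+|\zeta|)^{p-1}|\nabla\Psi\,\sigma|\\&+\tfrac12\Psi_{\eta\eta}|\zeta|^2-\Psi_\eta\,\hat g(\eta,\zeta)+C(\rho+|\zeta|)^{p-1}|\zeta|\,|\Psi_\eta|.\end{aligned}\tag{3.9}$$

Suppose $|\eta|\le Mm$, and write $\theta=\eta/m$ and $\ell=|\zeta|/m$. Then
$$\Psi_\eta=-E\gamma e^{\gamma\theta}/m,\qquad\Psi_{\eta\eta}=-E\gamma^2e^{\gamma\theta}/m^2.$$
Because $\Psi_\eta<0$, only an upper bound on $\hat g$ is needed. This matters, since Lemma 3.2 gives no lower bound near the obstacle. By that lemma, (3.6) and (3.4),
$$\hat g(\eta,\zeta)+C(\rho+|\zeta|)^{p-1}|\zeta|\le C_1(m+|\zeta|^p)\le C_1m(1+r^{2-p}\ell^p)\le C_1m(2r^2+\ell^2).$$
Here $C_1$ is independent of $\gamma$ and $\Lambda$. Choose $\gamma=4C_1$. The second line of (3.9) is then at most
$$E(Cr^2-c_1\ell^2),\qquad c_1=\tfrac14\gamma^2e^{-\gamma M}.$$

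For the first line, (3.5) gives
$$|\mathcal L^v\Psi|+L\Psi\le CEr^2,\qquad|\nabla\Psi\,\sigma|\le CEr,\qquad|\nabla\Psi_\eta\,\sigma|\le CE/m,$$
with $C$ independent of $\Lambda$. By (3.4), the first line is at most
$$E\big(-\Lambda r^2+C(r^2+\ell+r^{3-p}\ell^{p-1})\big)\le E\big((C'-\Lambda)r^2+\tfrac12c_1\ell^2\big),$$
where we used Young's inequality. For large $\Lambda$ we conclude that
$$\Psi\,\partial_y\tilde g\le-\tfrac12c_1E(1+\ell^2).$$
For $|x|\le R$ and $|\eta|\le Mm$, the quantities $1+\ell^2$ and $1+|z|^2$ are comparable. Therefore $\partial_y\tilde g\le-c(1+|z|^2)$ whenever $|x|\le R$ and $(t,x,\Theta)\in\mathcal T_2$.

To obtain (3.8), choose $\delta_0$ so small that $(t,x,\Theta(t,x,\tilde y'))\in\mathcal T_2$. First replace $\tilde y$ by $\tilde y'$, using the bound just proved. Next replace $x$ by $x'$. By (H3.2) and the local uniform continuity of the coefficients in (3.7), this costs at most $\mu(|x-x'|)(1+|z|^2)$. Finally replace $z$ by $z'$, which costs at most the last term of (3.8). ∎

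From now on, a tilde refers to this $\Gamma$.

**Proposition 3.5.** *Given $R,\varepsilon>0$, there are $q\ge3$ and $\delta>0$ with the following property. Let $X,X'$ solve the state equation with the same control on $[\tau,\tau']$, and suppose that $|X|,|X'|\le R$ and $|X-X'|\le\delta$ there. Let $Y,Y'$ solve the corresponding cost equations and stay in $\mathcal T$. Then $D=\tilde Y-\tilde Y'-\varepsilon$ satisfies*
$$(D_\tau^+)^q\le\mathbb E\big[(D_{\tau'}^+)^q\mid\mathcal F_\tau\big].$$

**Proof.** Choose $\delta\le\delta_0$ such that $\mu(\delta)\le c\varepsilon$ and $|\tilde h(s,X_s)-\tilde h(s,X_s')|\le\varepsilon$. On $\{D>0\}$ we then have $\tilde Y>\tilde h(s,X_s)$, so $d\tilde K=0$. Let $a$ be the difference of the transformed generators and $N=\tilde Z-\tilde Z'$. By (3.8), on $\{D>0\}$,
$$Da\le-cD^2(1+|\tilde Z|^2)+CD(1+|\tilde Z|)|N|+CD|N|^2\le C_2|N|^2,$$
since $D\le2M$. Apply Proposition 2.2 with $C_1=0$. ∎

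Let $\tau\in[t,T]$ be a stopping time. We call an $\mathcal F_\tau$-measurable variable $\xi$ *admissible* if $\xi\ge h(\tau,X_\tau)$ and $(\tau,X_\tau,\xi)\in\mathcal T$. By Lemma 3.2, $\Phi(X_T)$ is admissible at time $T$.

**Theorem 3.6.** *Assume (H3.1)–(H3.4). For every control and every admissible $\xi$, the cost equation on $[t,\tau]$ has exactly one solution of moderate growth with $Y_\tau=\xi$. It stays in $\mathcal T$. For two admissible terminal values,*
$$\tilde Y_s-\tilde Y_s'\le\big\|(\tilde Y_\tau-\tilde Y_\tau')^+\big\|_\infty,\qquad t\le s\le\tau.\tag{3.10}$$

**Proof.** For $R>|x|$ let $\tau_R=\tau\wedge\inf\{s\ge t:|X_s|\ge R\}$. Almost surely, $\tau_R=\tau$ for large $R$.

Let $Y$ have moderate growth. Take $k\in(1,\nu)$ larger than its growth exponent. For fixed small $\varepsilon$ and large $R$, we have $|Y-\varphi|\le\omega_\varepsilon$ at time $\tau_R$. By Lemma 3.3, Proposition 2.3 applies to $B_s=(\varphi\pm\omega_\varepsilon)(s,X_s)$. For the lower barrier, note that $Y<B$ implies $B>h$. Letting $R\to\infty$ and then $\varepsilon\to0$, we see that $Y$ stays in $\mathcal T$.

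For two solutions, $|\tilde Y_{\tau_R}-\tilde Y'_{\tau_R}|\le2M/R$ on $\{\tau_R<\tau\}$. Apply Proposition 3.5 with $X=X'$ on $[s\wedge\tau_R,\tau_R]$. Letting $\varepsilon\to0$ and $R\to\infty$ gives (3.10), and hence uniqueness.

For existence, let $\xi_R$ equal $\xi$ on $\{\tau_R=\tau\}$ and $(\varphi+\omega)(\tau_R,X_{\tau_R})$ elsewhere. It is bounded and admissible at $\tau_R$. Theorem 2.1 gives a bounded solution $Y^R$ on $[t,\tau_R]$. By (3.10),
$$|\tilde Y^R-\tilde Y^{R'}|\le2M/R\quad\text{on }[t,\tau_R],\qquad R'>R.$$
Thus $Y^R$ converges uniformly on each $[t,\tau_{R_0}]$ to a process $Y$ that stays in $\mathcal T$ and above the obstacle.

Theorem 2.1 also gives a solution on $[t,\tau_{R_0}]$ with terminal value $Y_{\tau_{R_0}}$. By (3.10) that solution is the limit of the $Y^R$, so it equals $Y$. Hence $Y$ solves the equation on every $[t,\tau_{R_0}]$, and therefore on $[t,\tau]$. ∎

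We denote this solution by $G^{t,x;v}_{s,\tau}[\xi]$, or briefly $G_{s,\tau}[\xi]$. This is Peng's backward semigroup. It is monotone in $\xi$ by (3.10), and uniqueness gives $G_{t,\tau'}=G_{t,\tau}\circ G_{\tau,\tau'}$. Define
$$Y_s^{t,x;v}=G^{t,x;v}_{s,T}[\Phi(X_T)],\qquad J(t,x;v)=Y_t^{t,x;v},\qquad u(t,x)=\operatorname*{ess\,sup}_{v\in\mathcal U}J(t,x;v).$$
Under the assumptions of [23], the square-integrable solution satisfies $|Y_s|\le C\langle X_s\rangle$ by Proposition 3.3 of that paper. So $J$ and $u$ coincide with the cost and value defined there.

**Lemma 3.7.** *Given $R,\varepsilon>0$, there is $\delta>0$ with the following property. Let $(X,Y)$ and $(X',Y')$ be the state and cost processes for controls $v,v'$, started at times not exceeding $s$. Suppose that on $A\in\mathcal F_s$ we have $|X_s|\le R$, $|X_s-X_s'|\le\delta$, and $v=v'$ on $[s,T]$. Then $|Y_s-Y_s'|\le\varepsilon$ a.s. on $A$.*

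**Proof.** Fix $\varepsilon_1>0$ and put $R_1=\max(R+1,2M/\varepsilon_1)$. Let $q$ and $\delta_1\le1$ be given by Proposition 3.5 for $(R_1+1,\varepsilon_1)$. Decrease $\delta_1$ so that $\Gamma(T,\cdot,\Phi(\cdot))$ varies by at most $\varepsilon_1$ between points at distance at most $\delta_1$ in the ball of radius $R_1+1$.

Take $\delta<\delta_1$ and work on $A$. Stop when $|X|\vee|X'|$ reaches $R_1+1$, when $|X-X'|$ reaches $\delta_1$, or at $T$. At that time $\tilde Y-\tilde Y'\le\varepsilon_1$, unless $|X-X'|=\delta_1$. By the standard estimate for Lipschitz SDEs, the latter event has conditional probability at most $C\delta^2/\delta_1^2$. Hence, by Proposition 3.5 and symmetry,
$$|\tilde Y_s-\tilde Y_s'|\le\varepsilon_1+2M(C\delta^2/\delta_1^2)^{1/q}.$$
Since $\Theta$ is uniformly continuous on compact sets, it remains to choose $\varepsilon_1$ small and then $\delta$ small. ∎

**Proposition 3.8.** *The function $u$ is deterministic, $u\ge h$, and its graph lies in $\mathcal T$. The functions $u(t,\cdot)$ are equicontinuous on bounded sets. For each $(t,x)$ and $\varepsilon>0$, some control satisfies $J(t,x;v)\ge u(t,x)-\varepsilon$ a.s.*

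**Proof.** The first assertion is proved as in [5]. Let $\pi$ be the translation of Wiener space by $\int_0^\cdot\kappa_s\,ds$, where $\kappa\in L^2([0,T];\mathbb R^d)$ vanishes after $t$. It preserves the null sets, the filtration and the increments of $W$ after $t$. Uniqueness gives $J(t,x;v)\circ\pi=J(t,x;v\circ\pi)$. Since $v\mapsto v\circ\pi$ is a bijection of $\mathcal U$, we get $u(t,x)\circ\pi=u(t,x)$ a.s.

By the Cameron–Martin formula, $u(t,x)-\mathbb Eu(t,x)$ is orthogonal to every $\exp(\int_0^t\kappa\,dW)$. These variables are total in $L^2(\mathcal F_t)$, so $u(t,x)$ is constant. The bounds follow from Theorem 3.6, and equicontinuity from Lemma 3.7.

The essential supremum is the supremum over some sequence $(v^i)$. Choose an $\mathcal F_t$-partition $(A_i)$ with $J(t,x;v^i)\ge u(t,x)-\varepsilon$ on $A_i$. Let $v=v^i$ on $A_i$ from time $t$ on. Lemma 3.7 gives $J(t,x;v)=J(t,x;v^i)$ on $A_i$. ∎

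**Lemma 3.9.** *If the stopping time $\tau\in[t,T]$ takes finitely many values, then for every $v\in\mathcal U$,*
$$J(t,x;v)\le G^{t,x;v}_{t,\tau}\big[u(\tau,X_\tau^{t,x;v})\big]\le u(t,x)\quad\text{a.s.}\tag{3.11}$$

**Proof.** Fix $\varepsilon>0$. Partition $\mathbb R^n$ into countably many bounded Borel sets $O_i$, with points $x_i\in O_i$. Take them so small that Lemma 3.7 applies with accuracy $\varepsilon$ to any two points of $O_i$. Then $u(s,\cdot)$ oscillates by at most $\varepsilon$ on $O_i$.

On $A_{s,i}=\{\tau=s,\ X_s\in O_i\}$ we have
$$Y_s^{t,x;v}\le J(s,x_i;v)+\varepsilon\le u(s,X_s)+2\varepsilon.$$
Thus $Y_\tau^{t,x;v}\le u(\tau,X_\tau)$, and monotonicity gives the first inequality.

For the second, let $v'=v$ before $\tau$. On $A_{s,i}$, continue with an $\varepsilon$-optimal control for $(s,x_i)$. Lemma 3.7 gives $Y_\tau^{t,x;v'}\ge u(\tau,X_\tau)-3\varepsilon$. The operator $G_{t,\tau}$ is the same for $v$ and $v'$. By (3.10) and $\Gamma_y\le1$,
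$$\Gamma\big(t,x,G_{t,\tau}[u(\tau,X_\tau)]\big)\le\Gamma(t,x,J(t,x;v'))+3\varepsilon\le\Gamma(t,x,u(t,x))+3\varepsilon.$$
Let $\varepsilon\to0$. ∎

**Lemma 3.10.** *Given $R>0$ and $\varepsilon\in(0,1)$, there is $\delta>0$, independent of $(t,x,v)$, with the following property. Let $t\le\tau\le\tau'\le(\tau+\delta)\wedge T$ be stopping times, with $\tau'$ finitely valued and $\mathcal F_\tau$-measurable. Then*
$$\big|G_{\tau,\tau'}[u(\tau',X_{\tau'})]-u(\tau',X_\tau)\big|\le2\varepsilon\quad\text{on }\{|X_\tau|\le R\}.$$

**Proof.** Choose $\delta_1\le1$ such that
$$|u(s,y)-u(s,y')|\le\varepsilon,\qquad|h(s,y)-h(s',y')|\le\varepsilon$$
whenever $y,y'\in\mathbb R^n$, $|y'|\le R$ and $|y-y'|,|s-s'|\le\delta_1$. Consider
$$B_s^\pm=u(\tau',X_\tau)\pm\big(\varepsilon+N_1|X_s-X_\tau|^2+N_2(\tau'-s)\big),$$
stopped at $\tau'$ or when $|X_s-X_\tau|$ reaches $\delta_1$.

The part of $\mathcal T$ over the ball of radius $R+1$ is bounded. So for large $N_1$, the solution lies between $B^-$ and $B^+$ at this stopping time. If $\delta\le\delta_1$, then $B^+_s\ge h(s,X_s)$, because $u\ge h$.

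As long as $N_2\delta\le\varepsilon$, the generator along $B^\pm$ and the drift of $N_1|X_s-X_\tau|^2$ are bounded independently of $N_2$. Choose $N_2$ larger than the sum of these bounds, and then $\delta\le\min(\delta_1,\varepsilon/N_2)$. Proposition 2.3 gives the claim. ∎

**Theorem 3.11** (Dynamic programming principle). *Under (H3.1)–(H3.4), the value function is continuous, and (3.11) holds for every stopping time $\tau\in[t,T]$. Consequently, for any family $(\tau^v)_{v\in\mathcal U}$ of such stopping times,*
$$u(t,x)=\operatorname*{ess\,sup}_{v\in\mathcal U}G^{t,x;v}_{t,\tau^v}\big[u(\tau^v,X^{t,x;v}_{\tau^v})\big].\tag{3.12}$$

**Proof.** Lemma 3.9 gives (3.12) for deterministic times. Lemma 3.10 then yields $|u(t,x)-u(t',x)|\le2\varepsilon$ for $|x|\le R$ and $0\le t'-t\le\delta$. Together with Proposition 3.8, this proves continuity.

For general $\tau$, let $\tau_j$ be the first point of the grid $2^{-j}T\mathbb Z$ not less than $\tau$. Put
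$$\xi_j=G_{\tau,\tau_j}[u(\tau_j,X_{\tau_j})].$$
By Lemma 3.9, $J(t,x;v)\le G_{t,\tau}[\xi_j]\le u(t,x)$.

By Lemma 3.10 and continuity, $\xi_j\to u(\tau,X_\tau)$ uniformly on $\{|X_\tau|\le R\}$. Outside this event, the images of the two variables under $\Gamma(\tau,X_\tau,\cdot)$ differ by at most $2M/R$. These images therefore converge in $L^\infty$. Now (3.10) allows us to pass to the limit. ∎

## 4. Viscosity solution of the obstacle problem for the HJB equation

The obstacle problem is
$$\min\Big(w-h,\ -\sup_{v\in U}H^v[w]\Big)=0\quad\text{in }(0,T)\times\mathbb R^n,\qquad w(T,\cdot)=\Phi.\tag{4.1}$$

**Definition 4.1.** Let $w$ be continuous on $[0,T]\times\mathbb R^n$.

(a) It is a *viscosity subsolution* if $w(T,\cdot)\le\Phi$, and $\sup_vH^v[\psi]\ge0$ at every interior point where $w>h$ and a function $\psi\in C^{1,2}$ touches $w$ locally from above.

(b) It is a *viscosity supersolution* if $w(T,\cdot)\ge\Phi$, $w\ge h$, and $\sup_vH^v[\psi]\le0$ at every interior point where a function $\psi\in C^{1,2}$ touches $w$ locally from below.

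(c) It is a *viscosity solution* if it is both.

This is equivalent to the definition by semijets in [7, 23].

**Theorem 4.2.** *Under (H3.1)–(H3.4), $u$ is a viscosity solution of (4.1), and $|u|\le C\langle x\rangle^{\max(1,\beta)}$.*

**Proof.** We have $u(T,\cdot)=\Phi$, and Proposition 3.8 gives $u\ge h$ and the growth bound. We may assume that test functions touch strictly. Below, $\tau^v$ is the exit time of $(s,X_s^{t,x;v})$ from a small cylinder $[t,t+\delta)\times\{|x'-x|<\delta\}$.

Let $\psi$ touch $u$ from above at $(t,x)$. Suppose that $u>h$ and $\sup_vH^v[\psi]<0$ there. Choose $\delta$ small and then $\varepsilon>0$ small. On the cylinder we have $\psi-\varepsilon\ge h$ and $H^v[\psi-\varepsilon]\le0$ for all $v$. At every exit point, $u\le\psi-\varepsilon$. Proposition 2.3(i) gives
$$G_{t,\tau^v}[u(\tau^v,X_{\tau^v})]\le u(t,x)-\varepsilon$$
for every control. This contradicts (3.12).

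Let $\psi$ touch $u$ from below, and suppose that $H^{v_0}[\psi](t,x)>0$ for some $v_0\in U$. For small $\delta$ and $\varepsilon$, we have $H^{v_0}[\psi+\varepsilon]\ge0$ on the cylinder and $u\ge\psi+\varepsilon$ at every exit point. For the constant control $v_0$, Proposition 2.3(ii) gives
$$G_{t,\tau^{v_0}}[u(\tau^{v_0},X_{\tau^{v_0}})]\ge u(t,x)+\varepsilon.$$
This again contradicts (3.12). ∎

**Lemma 4.3.** *Let $w_1$ be a subsolution and $w_2$ a supersolution, both of moderate growth. Then $w_1\le\varphi+\omega$ and $w_2\ge\varphi-\omega$.*

**Proof.** Take $k\in(1,\nu)$ larger than both growth exponents, and put $B=\varphi+\omega_\varepsilon$. Suppose that $w_1>B$ somewhere. For small $\delta>0$, the function $e^{Lt}(w_1-B)-\delta/t$ has a positive maximum $\kappa$, attained at a point with $0<t<T$. There $w_1>B\ge h$, and
$$\psi=B+e^{-Lt}(\kappa+\delta/t)$$
touches $w_1$ from above. But Lemma 3.3 gives
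$$H^v[\psi]\le H^v[B]-e^{-Lt}\delta/t^2\le-e^{-Lt}\delta/t^2$$
for all $v$, a contradiction.

For $w_2$, use $B=\varphi-\omega_\varepsilon$ and reverse the signs. At the touching point $B>w_2\ge h$, so Lemma 3.3 applies. Finally let $\varepsilon\to0$. ∎

**Theorem 4.4.** *Assume (H3.1)–(H3.4). If $w_1$ is a subsolution and $w_2$ a supersolution of (4.1), both of moderate growth, then $w_1\le w_2$. In particular, $u$ is the only viscosity solution of moderate growth.*

**Proof.** Put $\tilde w_i=\Gamma(t,x,w_i)$. For $\psi\in C^{1,2}$,
$$H^v[\Theta(\cdot,\cdot,\psi)]=\Theta_y\big(\partial_t\psi+\mathcal L^v\psi+\tilde g(t,x,\psi,\nabla\psi\,\sigma,v)\big).$$
Hence $\tilde w_1$ and $\tilde w_2$ are a subsolution and a supersolution for $(\tilde g,\tilde h)$. By Lemma 4.3, wherever $w_1>w_2$ both values lie in $\mathcal T$. Therefore
$$\tilde w_1-\tilde w_2\le2M/\langle x\rangle.$$

Suppose the conclusion is false. For some $\delta>0$,
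$$\kappa=\sup(\tilde w_1-\tilde w_2-\delta/t)>0.$$
Fix $R>2M/\kappa$. Let $(t_j,x_j,x_j')$ maximize
$$\tilde w_1(t,x)-\tilde w_2(t,x')-\delta/t-j|x-x'|^2$$
over $0<t\le T$ and $|x|,|x'|\le R$.

As usual, $j|x_j-x_j'|^2\to0$. Along a subsequence, $(t_j,x_j)$ converges to a point where the supremum $\kappa$ is attained. At that point $0<t<T$, $|x|<R$ and $w_1>w_2\ge h$. So the obstacle is inactive for $w_1$ nearby, and both graphs lie in $\mathcal T_1$ nearby.

Let $P_j=2j(x_j-x_j')$. The parabolic theorem of sums [7, Theorem 8.3] gives $(a,P_j,A)$ in the closed superjet of $\tilde w_1$ at $(t_j,x_j)$, and $(a',P_j,A')$ in the closed subjet of $\tilde w_2$ at $(t_j,x_j')$, with
$$a-a'=-\frac\delta{t_j^2},\qquad\begin{pmatrix}A&0\\0&-A'\end{pmatrix}\le6j\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.$$
Subtract the two viscosity inequalities. By (H3.1), the terms coming from $\mathcal L^v$ contribute at most $Cj|x_j-x_j'|^2$.

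Put $z=P_j\sigma(t_j,x_j,v)$ and $z'=P_j\sigma(t_j,x_j',v)$. Then $|z-z'|\le2Lj|x_j-x_j'|^2\to0$, uniformly in $v$. Also $\tilde w_1(t_j,x_j)-\tilde w_2(t_j,x_j')\ge\kappa$. Thus (3.8) gives
$$0<\frac\delta{t_j^2}\le\sup_{v\in U}\,\big(o(1)-c\kappa\big)(1+|z|^2),$$
where $o(1)$ is independent of $v$. This is impossible for large $j$. ∎

## 5. Sharpness of the critical curve

**Theorem 5.1.** *Let $1<p\le2$, $\alpha^*(p)<\alpha\le1$ and $T>0$. Take*
$$n=d=2,\qquad b=0,\qquad\Phi(x)=x_2,\qquad h(t,x)=-2\langle x_2\rangle.$$
*There are a smooth volatility $\sigma(t,x)$, a closed disc $U$, and a smooth generator $g(z,v)$, affine in $v$ and with $g(0,v)=0$, that satisfy (H3.1)–(H3.3) and have the following properties.*

(a) *For some initial state and some control, the cost equation has two solutions with different initial values. Both satisfy $|Y_s|\le C\langle X_s\rangle$, $\mathbb E\int_0^T|Z_s|^2ds<\infty$ and $K=0$.*

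(b) *For some smooth map $\bar v:[0,T]\times\mathbb R^2\to U$, problem (4.1) with the uncontrolled generator $\bar g(t,x,z)=g(z,\bar v(t,x))$ has two classical solutions of linear growth. This generator also satisfies (H3.2) and vanishes at $z=0$.*

**Proof.** Decreasing $p$ or $\alpha$ only strengthens the hypotheses. So we may assume that $1<p<2$, $\alpha p\le1$ and
$$\epsilon:=\alpha p(p-1)-(1-\alpha)(2-p)>0.$$
In particular $\alpha<1$, and
$$(\alpha p+1-\alpha)(p-1)=1-\alpha+\epsilon.\tag{5.1}$$
We construct a solution with a thin steep layer. We then arrange that the linearized equation satisfies a Lyapunov condition for explosion along this layer, in the manner of Khasminskii's test.

*Step 1. The first solution.* Put $T_0=T/3$. Choose smooth functions $\sigma_1,\chi:[0,T]\to[0,1]$ with
$$\sigma_1=1\text{ on }[0,T_0],\qquad\sigma_1=0\text{ on }[2T_0,T],\qquad\chi=1\text{ on }[0,2T_0],\qquad\chi(T)=0.$$
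Write $w=\langle x_2\rangle$ and $\theta=x_1w^{1-\alpha}$. Define
$$\sigma=\operatorname{diag}(\sigma_1(t),w^\alpha),\qquad F(\theta)=\int_0^\theta\langle s\rangle^{-1/(p-1)}ds,\qquad u_1=x_2+c_0\chi(t)w^{\alpha p}F(\theta).$$
The functions $F$, $\theta F'$ and $\theta^2F''$ are bounded, and $|F''|\le C(F')^p$. For small $c_0>0$,
$$|u_1-x_2|\le w/2,\qquad|\partial_2u_1-1|\le1/2.$$
Hence $u_1>h$ and $u_1(T,\cdot)=\Phi$. Moreover $\zeta=\nabla u_1\,\sigma$ satisfies $\frac12w^\alpha\le\zeta_2\le\frac32w^\alpha$.

The terms $\partial_tu_1$ and $w^{2\alpha}\partial_{22}u_1$ are $O(w^{\alpha p})$, and so $O(\zeta_2^p)$. Where $\sigma_1\ne0$ we have $\chi=1$. By (5.1) and $\sigma_1^2\le\sigma_1^p$,
$$\sigma_1^2|\partial_{11}u_1|\le C\sigma_1^pw^{\alpha p+2-2\alpha}(F')^p\le C\zeta_1^p.$$
Consequently
$$|(\partial_t+\mathcal L)u_1|\le C\langle\zeta\rangle^p.\tag{5.2}$$

*Step 2. The generator.* Let $\chi_0$ be smooth, with $\chi_0=0$ near $0$ and $\chi_0=1$ for $|z|\ge1/4$. For $v\in\mathbb R^2$ put
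$$g(z,v)=\chi_0(z)\Big[\langle z\rangle^p\big(v_1\cos\log\langle z\rangle+v_2\sin\log\langle z\rangle\big)+\langle z\rangle^{p-1}z_2\Big].$$
For bounded $v$, we have $|D_zg|\le C\langle z\rangle^{p-1}$ and $|D_z^2g|\le C$. Introduce the rotated coordinates
$$P=v_1\cos\log\langle\zeta\rangle+v_2\sin\log\langle\zeta\rangle,\qquad Q=-v_1\sin\log\langle\zeta\rangle+v_2\cos\log\langle\zeta\rangle.$$
Since $|\zeta|\ge1/2$,
$$g(\zeta,v)=\langle\zeta\rangle^pP+\langle\zeta\rangle^{p-1}\zeta_2,$$
$$D_zg(\zeta,v)=\Big(pP+Q+(p-1)\frac{\zeta_2}{\langle\zeta\rangle}\Big)\langle\zeta\rangle^{p-2}\zeta+\langle\zeta\rangle^{p-1}e_2.$$
We can therefore choose $P$, and then $Q$, so that
$$g(\zeta,v)=-(\partial_t+\mathcal L)u_1,\qquad D_zg(\zeta,v)=\eta:=-(\tanh\theta)\langle\zeta\rangle^{p-2}\zeta+\langle\zeta\rangle^{p-1}e_2.$$
The resulting map $v=\bar v(t,x)$ is smooth, and it is bounded by (5.2). Let $U$ be a closed disc containing its range. Then $u_1$ solves
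$$(\partial_t+\mathcal L)f+\bar g(t,x,\nabla f\,\sigma)=0.\tag{5.3}$$

*Step 3. A larger subsolution.* The linearization at $u_1$ is
$$\mathcal Af=(\partial_t+\mathcal L)f+\eta\cdot(\nabla f\,\sigma).$$
Consider the region $\mathcal O=\{0\le t\le T_0,\ |\theta|\le1,\ x_2\ge R\}$, with $R$ large. In $\mathcal O$, $\zeta_1$ is comparable to $w^{\alpha p+1-\alpha}$, and $\zeta_2/\zeta_1$ is small. By (5.1),
$$\theta\eta_1\le-c\,\theta^2w^{1-\alpha+\epsilon},\qquad cw^{1+\epsilon}\le w^\alpha\eta_2\le Cw^{1+\epsilon}.$$
We have $\mathcal A\theta=\eta_1w^{1-\alpha}+O(|\theta|w^\epsilon)$ and $|\nabla\theta\,\sigma|^2\le2w^{2-2\alpha}$.

Fix an integer $k$ with $(k-1)\epsilon>2-2\alpha$. For large $R$,
$$\mathcal A(\theta^{2k})\le w^{2-2\alpha}\theta^{2k-2}(C-cw^\epsilon\theta^2)\le Cw^{2-2\alpha-(k-1)\epsilon}\le1,$$
$$\mathcal A\big((R/x_2)^{\epsilon/2}\big)\le-cx_2^\epsilon(R/x_2)^{\epsilon/2}\le-cR^\epsilon.$$
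Thus, for large $R$, the positive function
$$V=t/T_0+\theta^{2k}+(R/x_2)^{\epsilon/2}$$
satisfies $\mathcal AV\le0$ in $\mathcal O$. Moreover $V\ge1$ on the lateral boundary of $\mathcal O$, and $V>1$ at $t=T_0$.

Set $\psi=\delta((1-V)^+)^3$ in $\mathcal O$ and $\psi=0$ elsewhere. This function has locally Lipschitz second derivatives, and $0\le\psi\le\delta$. On each bounded set it vanishes for $t$ near $T_0$. It is positive at $t=0$, $x=(0,2R)$. In $\mathcal O$,
$$\mathcal A\psi\ge3\delta(1-V)^+|\nabla V\,\sigma|^2,$$
so $|\nabla\psi\,\sigma|^2\le3\delta\,\mathcal A\psi$ everywhere. Since $D_z^2g$ is bounded, for small $\delta$ we obtain
$$(\partial_t+\mathcal L)(u_1+\psi)+\bar g\big(t,x,\nabla(u_1+\psi)\sigma\big)\ge\mathcal A\psi-C|\nabla\psi\,\sigma|^2\ge0.$$

*Step 4. The second solution.* On each cylinder $[0,T_0]\times\{|x|\le j\}$, equation (5.3) is uniformly parabolic. It has smooth coefficients and subquadratic gradient growth, and it does not involve the undifferentiated unknown. We use two classical facts about such equations [16, Chapters IV and V].

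- The Cauchy–Dirichlet problem with compatible $C^{1+\gamma/2,2+\gamma}$ data has a classical solution.
- Away from the lateral boundary, and up to the terminal time, its local $C^{1+\gamma/2,2+\gamma}$ norms are bounded in terms of local bounds on the solution, the coefficients and the terminal data.

Let $f_j$ be the solution with data $u_1+\psi$ on the lateral and terminal boundary. These data are compatible, since $\psi$ vanishes near $T_0$. The maximum principle gives
$$u_1+\psi\le f_j\le u_1+\delta.$$
A subsequence converges locally in $C^{1,2}$ to a solution $u_2$ on $[0,T_0]\times\mathbb R^2$. It satisfies the same bounds, and $u_2(T_0,\cdot)=u_1(T_0,\cdot)$. Extend it by $u_1$ after $T_0$. The equation shows that the time derivatives match.

Both $u_1$ and $u_2$ have linear growth and lie strictly above $h$. They differ at $t=0$, $x=(0,2R)$. This proves (b).

For (a), start $X$ at this point. It does not depend on the control, so $v_s=\bar v(s,X_s)$ belongs to $\mathcal U$. By Itô's formula, $Y_s^i=u_i(s,X_s)$, $i=1,2$, solve the cost equation for this control with $K=0$. Finally, $\sup_s|Y_s^i|$ has all moments and $p<2$. Itô's formula for $|Y^i|^2$, localization and Young's inequality give $\mathbb E\int_0^T|Z_s^i|^2ds<\infty$. ∎

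## Appendix

**Proof of Lemma 3.2.** Replacing $\Phi_0$ by $\max(\Phi_0,h_0(T,\cdot))$, we may assume that $\Phi_0\ge h_0(T,\cdot)$. Extend $b_0,g_0,h_0$ to $t\in[-1,0]$ by their values at $t=0$.

*Step 1. The first-order problem.* Let $x_s$ be the integral curve of $b_0$ with $x_t=x$. By a contraction argument there is a unique continuous function $y$ such that, with $I_s=\int_s^Tg_0(s',x_{s'},y_{s'})\,ds'$,
$$y_s-I_s=\max\Big\{\Phi_0(x_T),\ \max_{s\le s'\le T}\big(h_0(s',x_{s'})-I_{s'}\big)\Big\}.$$
Put $\varphi^0(t,x)=y_t$. Gronwall's lemma shows that $\varphi^0$ is Lipschitz in $x$, uniformly in $t$. Uniqueness gives $\varphi^0(s,x_s)=y_s$, so $\varphi^0$ is continuous. Also $\varphi^0\ge h_0$ and $\varphi^0(T,\cdot)=\Phi_0$. The function $y_s-I_s$ is nonincreasing, and it is constant on intervals where $y_s>h_0(s,x_s)$.

*Step 2. Smoothing.* For $i\ge0$ put $\ell_i=2^{i\alpha}$. Let $\kappa_i$ be a standard mollifier in $x$ of radius $\ell_i$, and set $\varphi_i=\varphi^0*\kappa_i$. Then
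$$|\varphi_i-\varphi^0|\le C\ell_i,\qquad|\nabla\varphi_i|\le C,\qquad|\nabla^2\varphi_i|\le C/\ell_i.\tag{A.1}$$
Following the integral curve that reaches $x$ at time $t+\delta$, we get
$$\varphi^0(t+\delta,x)\le\varphi^0\big(t,x-\delta b_0(t,x)\big)-\delta g_0(t,x,\varphi^0(t,x))+o(\delta),$$
locally uniformly in $x$. Equality holds on compact subsets of $\{\varphi^0(t,\cdot)>h_0(t,\cdot)\}$.

By Rademacher's theorem and dominated convergence, the upper right time derivative of $\varphi_i$ is at most
$$-\big(\nabla\varphi^0\,b_0+g_0(\cdot,\cdot,\varphi^0)\big)*\kappa_i.$$
The right derivative exists and equals this expression where $\varphi^0>h_0+C\ell_i$. By the Lipschitz conditions, the convolution differs from the continuous function $\nabla\varphi_i\,b_0+g_0(t,x,\varphi_i)$ by $O(\ell_i)$. Hence, in the sense of distributions in $t$,
$$\begin{aligned}\partial_t\varphi_i+\nabla\varphi_i\,b_0+g_0(t,x,\varphi_i)&\le C\ell_i&&\text{everywhere},\\\partial_t\varphi_i+\nabla\varphi_i\,b_0+g_0(t,x,\varphi_i)&\ge-C\ell_i&&\text{on }\{\varphi^0>h_0+C\ell_i\}.\end{aligned}\tag{A.2}$$

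Let $A_i=\{2^{i-1}\le\langle x\rangle\le2^{i+1}\}$. Average $\varphi_i$ in time over $[t-\varepsilon_i,t]$ with a smooth kernel, and call the result $\bar\varphi_i$. Apart from $\partial_t\varphi_i$, all functions in (A.1) and (A.2) are uniformly continuous on $[-1,T]\times A_i$. So, for $\varepsilon_i$ small enough, the smooth function $\bar\varphi_i$ satisfies (A.1) and (A.2) pointwise on $[0,T]\times A_i$. The constant becomes larger but remains independent of $i$.

*Step 3. Patching.* Let $(\chi_i)$ be a smooth partition of unity, with $\chi_i$ supported in $A_i$ and $|\nabla^k\chi_i|\le C2^{-ik}$ for $k=1,2$. Define
$$\varphi=\sum_i\chi_i\bar\varphi_i.$$
On $A_i$, the quantities $\ell_i$ and $\rho$ are comparable. Since $\sum_i\chi_i=1$,
$$\nabla\varphi-\sum_i\chi_i\nabla\bar\varphi_i=\sum_i(\bar\varphi_i-\varphi^0)\nabla\chi_i=O(\rho/\langle x\rangle).$$
In the same way,
$$|\varphi-\varphi^0|\le C\rho,\qquad|\nabla\varphi|\le C,\qquad|\nabla^2\varphi|\le C/\rho.$$
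Because $|b_0|\le C\langle x\rangle$, (A.2) shows that
$$\mathcal R:=\partial_t\varphi+\nabla\varphi\,b_0+g_0(t,x,\varphi)$$
satisfies $\mathcal R\le C\rho$ everywhere, and $\mathcal R\ge-C\rho$ where $\varphi^0>h_0+C\rho$.

Finally, $H^v[\varphi]-\mathcal R$ is the sum of four terms:
$$\tfrac12\operatorname{Tr}(\sigma\sigma^T\nabla^2\varphi)=O(\rho),\qquad\nabla\varphi\,(b-b_0)=O(m),$$
$$g(t,x,\varphi,\nabla\varphi\,\sigma,v)-g(t,x,\varphi,0,v)=O(\rho^p),\qquad g(t,x,\varphi,0,v)-g_0(t,x,\varphi)=O(m).$$
The last estimate uses $|\varphi|\le C\langle x\rangle$. Since $\rho\le\rho^p\le m$ and $|\Phi-\Phi_0|+|h-h_0|\le Cm$, all assertions hold for large $C_0$. ∎
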